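# A Short Proof of Strong Convergence of an Implicit Algorithm for Maximal Monotone Operators and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liou, Li, Noor, and Yao introduced an implicit algorithm in Hilbert space for finding a fixed point of a strict pseudocontraction that is also a zero of $A+B$, where $A$ is $\alpha$-inverse strongly monotone and $B$ is maximal monotone. They proved that, if such a point exists and the step size lies in $(0,2\alpha)$, the resulting net $\{x_t\}$ converges strongly to the one of least norm. We give a short proof of their theorem under the same hypotheses. One application of the monotonicity of $B$ shows that the rescaled net $\{(1-t/2)x_t\}$ is Cauchy, and the same inequality identifies the limit. Neither weak convergence nor demiclosedness is used.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F(S)$ is the fixed point set of a mapping $S$.

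For $\rho\in[0,1)$, a mapping $S:C\to C$ is a *$\rho$-strict pseudocontraction* if
$$
\|Sx-Sy\|^2\le\|x-y\|^2+\rho\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).\tag{1.1}
$$
The case $\rho=0$ is that of a *nonexpansive* mapping. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if
$$
\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).\tag{1.2}
$$
An operator $B:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. We write $\operatorname{dom}B=\{x:Bx\ne\emptyset\}$, and $J_\lambda^B=(I+\lambda B)^{-1}$ for $\lambda>0$. The notation $P_K(u)$ means the unique point of $K$ nearest to $u$.

The model for convergence results on implicit algorithms is the following classical theorem, which we quote only for comparison.

**Theorem 1.1** (Browder [1], Halpern [2]). *Suppose that $T:C\to C$ is nonexpansive, $F(T)\ne\emptyset$, and $u\in C$. Then the solutions $y_t\in C$ of $y_t=tu+(1-t)Ty_t$, $0<t<1$, converge strongly to $P_{F(T)}(u)$ as $t\to0^+$.*

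Browder's proof uses weak compactness. Halpern, who treated the unit ball and $u=0$, obtained the Cauchy property directly from the monotonicity of $\|y_t\|$. Kohlenbach [3] analyzes both proofs, and Crandall and Pazy [4] give an abstract form of the norm argument. Later variants of the curve include those of Combettes and Hirstoaga [5] and the minimum-norm schemes for pseudocontractions in [6, 7].

Takahashi, Takahashi, and Toyoda [8] gave an explicit iteration for finding a point of $F(S)\cap(A+B)^{-1}0$ when $S$ is nonexpansive. Li et al. [9] then treated strict pseudocontractions by an implicit algorithm. Their result is Theorem 3.1 below, and their proof follows Browder's pattern. It establishes boundedness, convergence of $Ax_t$, and the vanishing of two residuals. It then takes a weak cluster point, identifies it by demiclosedness and maximality, and upgrades weak convergence to strong convergence.

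Our aim is to replace all these steps by one inequality, Proposition 3.3. Halpern's estimate is false for the net $\{x_t\}$ of [9] (Remark 3.4), but we show that it holds for $\{(1-t/2)x_t\}$. The passage from that estimate to convergence is the argument of [2, 4]. The rescaling is an instance of a known device, which makes a cohypomonotone operator monotone by adding a multiple of the identity to its inverse; see [10]. Our contribution is the inequality that makes these ideas applicable here and also identifies the limit. The only outside results used to prove Theorem 3.1 are Banach's contraction principle and the basic facts about resolvents recalled next.

## 2. Preliminaries

If $B$ is maximal monotone and $\lambda>0$, then $J_\lambda^B$ is a nonexpansive mapping from all of $H$ into $\operatorname{dom}B$ (Minty [11]). By definition,
$$
p=J_\lambda^Bq\iff q-p\in\lambda Bp.\tag{2.1}
$$
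In particular, a point $z\in C$ is a zero of $A+B$ exactly when $z=J_\lambda^B(z-\lambda Az)$.

We also record two standard facts, with their proofs.

**Lemma 2.1.**

1. *If $S$ is a $\rho$-strict pseudocontraction, then $I-S$ is $\frac{1-\rho}{2}$-inverse strongly monotone.*
2. *If $E:C\to H$ is $\beta$-inverse strongly monotone and $0<\mu\le2\beta$, then $I-\mu E$ is nonexpansive. In particular, $E$ is continuous.*

*Proof.* Put $h=x-y$. With $e=(I-S)x-(I-S)y$, condition (1.1) reads $\|h-e\|^2\le\|h\|^2+\rho\|e\|^2$, that is, $2\langle e,h\rangle\ge(1-\rho)\|e\|^2$. With $e=Ex-Ey$, expanding the square gives $\|h-\mu e\|^2\le\|h\|^2-\mu(2\beta-\mu)\|e\|^2$. ∎

## 3. Main Results

**Theorem 3.1** ([9, Theorem 3.1]). *Suppose that $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $\operatorname{dom}B\subset C$, and $S:C\to C$ is a $\rho$-strict pseudocontraction, $0\le\rho<1$. Assume that*
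$$
\Omega:=F(S)\cap(A+B)^{-1}0\ne\emptyset,
$$
*and fix $\lambda\in(0,2\alpha)$ and $\kappa\in(0,1)$. For each $t\in(0,1-\lambda/(2\alpha))$ there is a unique $x_t\in C$ with*
$$
x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}\,Sx_t+\frac{1-\kappa}{1-\kappa\rho}\,J_\lambda^B\big((1-t)x_t-\lambda Ax_t\big),\tag{3.1}
$$
*and $x_t$ converges strongly to $P_\Omega(0)$ as $t\to0^+$.*

In [9] the constant $\lambda$ is taken in an interval $[a,b]\subset(0,2\alpha)$, which amounts to the same condition.

**Remark 3.2.** Existence and uniqueness of $x_t$ follow from the contraction argument of [9]. Equation (3.1) says that $x_t$ is a fixed point of
$$
x\longmapsto\kappa\big(\rho x+(1-\rho)Sx\big)+(1-\kappa)J_\lambda^B\big((1-t)x-\lambda Ax\big),
$$
which maps $C$ into $C$ by convexity. By Lemma 2.1, $\rho I+(1-\rho)S=I-(1-\rho)(I-S)$ is nonexpansive. So is $I-\frac{\lambda}{1-t}A$, because $\frac{\lambda}{1-t}<2\alpha$. The displayed mapping is therefore Lipschitz with constant $\kappa+(1-\kappa)(1-t)<1$, and Banach's principle applies.

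Now set $D=\frac{\kappa(1-\rho)}{1-\kappa}(I-S)$. By Lemma 2.1, $D$ is monotone and continuous. Its zero set is $F(S)$. Rearranged, (3.1) says that $x_t$ solves
$$
x+Dx=J_\lambda^B\big((1-t)x-\lambda Ax\big).\tag{$E_t$}
$$
This equation also makes sense for $t=0$, and every point of $\Omega$ solves $(E_0)$.

**Proposition 3.3.** *In the setting of Theorem 3.1, let $s,t\ge0$. If $x\in C$ solves $(E_t)$ and $y\in C$ solves $(E_s)$, then*
$$
\big\langle tx-sy,\ (2-t)x-(2-s)y\big\rangle+\|tx-sy+Dx-Dy\|^2\le0.\tag{3.2}
$$

*Proof.* Put
$$
h=x-y,\qquad w=tx-sy,\qquad a=\lambda(Ax-Ay),\qquad d=Dx-Dy.
$$
We have $\langle d,h\rangle\ge0$ since $D$ is monotone, and $2\langle a,h\rangle\ge\|a\|^2$ by (1.2) and $\lambda\le2\alpha$. By (2.1), $-(tx+\lambda Ax+Dx)\in\lambda B(x+Dx)$, and likewise for $s$ and $y$. The monotonicity of $B$ therefore gives
$$
\begin{aligned}
0&\ge2\langle w+a+d,\ h+d\rangle\\
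&\ge2\langle w,h\rangle+2\langle w,d\rangle+\|a\|^2+2\langle a,d\rangle+2\|d\|^2\\
&=\langle w,2h-w\rangle+\|w+d\|^2+\|a+d\|^2.
\end{aligned}
$$
Dropping the last square gives (3.2). ∎

*Proof of Theorem 3.1.* Take any $z\in\Omega$ and set $x_0=z$. For $0\le t<1-\lambda/(2\alpha)$, put
$$
u_t=(1-t/2)x_t,\qquad c_t=\frac{t}{1-t/2},
$$
so that $tx_t=c_tu_t$ and $u_0=z$. For $0\le s<t$, inequality (3.2) gives
$$
0\ge\langle c_tu_t-c_su_s,\ u_t-u_s\rangle=(c_t-c_s)\langle u_t,u_t-u_s\rangle+c_s\|u_t-u_s\|^2.
$$
Since $c_t>c_s\ge0$, we get $\langle u_t,u_t-u_s\rangle\le0$, or equivalently
$$
\|u_t-u_s\|^2\le\|u_s\|^2-\|u_t\|^2\qquad(0\le s<t).\tag{3.3}
$$
Thus, as $t$ decreases to $0$, the quantity $\|u_t\|^2$ is nondecreasing and bounded by $\|z\|^2$, so it converges. By (3.3) again, $\{u_t\}_{t>0}$ is Cauchy as $t\to0^+$. Hence $u_t$ and $x_t=u_t/(1-t/2)$ converge strongly to the same point $\tilde x$, which lies in $C$ and does not depend on $z$.

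By continuity, $\tilde x$ solves $(E_0)$. Applying (3.2) to $\tilde x$ and $z$ with $s=t=0$ gives $D\tilde x=Dz=0$. So $\tilde x\in F(S)$, and $(E_0)$ becomes $\tilde x=J_\lambda^B(\tilde x-\lambda A\tilde x)$. Therefore $\tilde x\in\Omega$.

Finally, taking $s=0$ and letting $t\to0^+$ in (3.3) gives
$$
\|\tilde x\|^2+\|\tilde x-z\|^2\le\|z\|^2.
$$
As $z\in\Omega$ was arbitrary, $\tilde x$ is the unique point of least norm in $\Omega$. ∎

**Remark 3.4.** Inequality (3.3) can fail without the rescaling. Take $C=H=\mathbb R^2$, $A=0$, $\alpha=\lambda=1$, $\rho=0$, and $\kappa=1/2$. Let $S$ be the projection onto the line $\{(\xi,\xi+4):\xi\in\mathbb R\}$. Let $B$ be the normal cone operator of the line $\mathbb R\times\{3\}$, so that $J_\lambda^B$ is the projection onto that line. Then $\Omega=\{z\}$ with $z=(-1,3)$. Writing $q=t/(1+3t)$, one checks that
$$
x_t=z+q(3,1),\qquad Sx_t=z+q(2,2),\qquad J_\lambda^B((1-t)x_t)=z+q(4,0).
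$$
Hence $\|x_t\|^2=10(1+q^2)>\|z\|^2$.

Taking $\rho=0$ in Theorem 3.1 gives the nonexpansive case, and taking $S=I$ gives the case of the inclusion $0\in(A+B)x$ alone. Moreover, once the net is known to exist, the proof needs less than Theorem 3.1 assumes.

**Corollary 3.5.** *Take $A$ and $B$ as in Theorem 3.1, $0<\lambda\le2\alpha$, and $0<\theta<1$. Suppose that $S:C\to C$ is continuous, that $I-S$ is monotone (that is, $S$ is a pseudocontraction), and that $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$. If, for all sufficiently small $t>0$, points $x_t\in C$ satisfy*
$$
x_t=\theta Sx_t+(1-\theta)J_\lambda^B\big((1-t)x_t-\lambda Ax_t\big),
$$
*then $x_t$ converges strongly to $P_\Omega(0)$ as $t\to0^+$.*

*Proof.* The equation is $(E_t)$ with $D=\frac{\theta}{1-\theta}(I-S)$, which is continuous and monotone and has zero set $F(S)$. Proposition 3.3 and the convergence argument use no other property of $D$, and they require only $0<\lambda\le2\alpha$. ∎

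When $A=0$ and $B$ is the normal cone operator of $C$, this recovers the convergence of the implicit path of Zegeye, Shahzad, and Alghamdi [7]. Existence of the path is a hypothesis of the corollary.

## 4. Applications

The application to equilibrium problems in [9] follows by the same substitution as there. Consider a function $G:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{t\to0^+}G(tz+(1-t)x,y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}$. The following known result is used only in this section.

**Lemma 4.1** (see [8, 12, 13]). *Assume (E1)–(E4). For each $r>0$ and $x\in H$, exactly one point $T_rx\in C$ satisfies*
$$
G(T_rx,y)+\frac1r\langle y-T_rx,\ T_rx-x\rangle\ge0\qquad(y\in C).
$$
*Moreover, there is a maximal monotone operator $B_G$ with $\operatorname{dom}B_G\subset C$, $B_G^{-1}0=EP(G)$, and $J_r^{B_G}=T_r$ for every $r>0$.*

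**Corollary 4.2** ([9, Corollary 4.4]). *Assume (E1)–(E4), and let $S:C\to C$ be a $\rho$-strict pseudocontraction with $F(S)\cap EP(G)\ne\emptyset$. Fix $r>0$ and $\kappa\in(0,1)$. For each $t\in(0,1)$, the equation*
$$
x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}\,Sx_t+\frac{1-\kappa}{1-\kappa\rho}\,T_r\big((1-t)x_t\big)
$$
*has a unique solution in $C$, and $x_t$ converges strongly to $P_{F(S)\cap EP(G)}(0)$ as $t\to0^+$.*

*Proof.* Apply Theorem 3.1 with $A=0$, $B=B_G$, and $\lambda=r$. The zero mapping is $\alpha$-inverse strongly monotone for every $\alpha>0$, so any given $t\in(0,1)$ is admissible when $\alpha$ is large enough. ∎
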